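# Minimum width for universal approximation: when one neuron per layer is enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** For standard activation functions, the known deep universal approximators have width at least two, even when the input and output are scalars. We determine when width one suffices. For every non-affine piecewise $C^2$ activation function, the minimum width for approximating $L^p$ functions from $[0,1]^{d_x}$ to $\mathbb R^{d_y}$ is $\max\{d_x,d_y\}$, with two exceptions: monotone functions and an explicit family of bounded piecewise affine functions. For these it is $\max\{d_x,d_y,2\}$. In particular, networks with one GELU, SiLU, Mish, sine or square neuron per layer are dense in $L^p([0,1],\mathbb R)$. For analytic activation functions with finitely many critical points, we also give a necessary and sufficient condition for uniform approximation at width one.

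## 1 Introduction

A basic task of deep learning theory is to decide which architectures can approximate every function. With one hidden layer the answer is simple: a continuous activation function is universal exactly when it is not a polynomial (Leshno et al., 1993). For deep networks, the corresponding problem is to find the smallest universal width in terms of the activation function and the input and output dimensions $d_x,d_y$.

For $L^p$ approximation on a cube, the number $\max\{d_x,d_y,2\}$ has appeared as the answer for increasingly general activation functions. The terms $d_x$ and $d_y$ are forced by linear algebra. The term $2$, however, is known to be necessary only for monotone activation functions. For GELU, SiLU, Mish and $\sin$, the case $d_x=d_y=1$ has remained open. This case is different in kind from the others: a network of width one never adds two signals, so the question is whether composition alone is universal.

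### 1.1 Related works

**Table 1.** Bounds on the minimum width. The domain is the unit cube.

| Reference | Function class | Activation | Bound |
|---|---|---|---|
| Hanin and Sellke (2017) | $C$ | ReLU | $d_x+1\le w_{\min}\le d_x+d_y$ |
| Cai (2023) | $L^p$ | leaky-ReLU together with $\lvert x\rvert$ | $w_{\min}=\max\{d_x,d_y\}$ |
| Cai (2023) | $C$, $d_x=d_y=1$ | specially built$^\dagger$ | $w_{\min}=1$ |
| Kim et al. (2024) | $L^p$ | ReLU variants$^*$ | $w_{\min}=\max\{d_x,d_y,2\}$ |
| Shin et al. (2025) | $L^p$ | squashable$^*$ | $w_{\min}=\max\{d_x,d_y,2\}$ |
| **Theorem 1** | $L^p$ | non-affine piecewise $C^2$ | exact value for all $d_x,d_y$ |
| **Theorem 3** | $C$, $d_x=d_y=1$ | non-affine analytic$^\ddagger$ | exact value |

$*$ The case $d_x=d_y=1$ is excluded for non-monotone functions. $\dagger$ Its extrema realize every finite ordering. $\ddagger$ With finitely many critical points.

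The first bounds on the minimum width are due to Lu et al. (2017) and Hanin and Sellke (2017). Kidger and Lyons (2020) treat general activation functions, and Park et al. (2021) obtain the first exact $L^p$ value by encoding the input in a scalar. For uniform approximation in higher dimensions the obstructions are topological (Hwang, 2025; Ren and Lim, 2026).

Our starting point is Shin et al. (2025). They call an activation function *squashable* if, roughly, its width-one networks approximate the identity and, monotonically, a step function. They prove that width $\max\{d_x,d_y,2\}$ then suffices in $L^p$. For $d_x=d_y=1$ and a non-monotone activation function, their theorem leaves $w_{\min}\in\{1,2\}$.

The closest results on width one are those of Cai (2023), listed in Table 1. Both rely on leaky-ReLU, whose width-one networks approximate all monotone functions (Duan et al., 2022). That argument is unavailable for a general single activation function.

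### 1.2 Summary of contributions

Theorem 1 determines the $L^p$ minimum width for every non-affine piecewise $C^2$ activation function and all dimensions, without assuming squashability. Within this class it settles the case left open by Kim et al. (2024) and Shin et al. (2025). The answer is one for all standard non-monotone activation functions, although non-monotonicity alone is not sufficient. Theorem 2 shows that the phenomenon persists in all dimensions: a single summation in the whole network is enough.

Theorem 3 characterizes uniform universality at width one by two conditions, one on the order of the extrema and one comparing the activation function with Möbius maps. For example, $x+2\sin x$ is universal, whereas GELU and $\sin$ are not.

Several tools are borrowed. Iterating a width-one network near a fixed point is the method of Shin et al. (2025). The change of variable in (2) is the classical one for parabolic fixed points (Milnor, 2006). The reduction in Lemma 12 is the crimp of map folding (Arkin et al., 2004). The link between the Schwarzian derivative and hyperbolic length is standard in interval dynamics (de Melo and van Strien, 1993).

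### 1.3 Organization

Section 2 fixes notation and Section 3 states the results. Sections 4 and 5 treat $L^p$ and uniform approximation, and Section 6 concludes. The remaining lemmas are proved in the Appendix.

## 2 Problem setup and notations

Throughout, $\sigma:\mathbb R\to\mathbb R$ is continuous and $1\le p<\infty$. We write $[n]=\{1,\dots,n\}$, and $f^n$ for the $n$-th iterate of $f$. A *lap* of a piecewise strictly monotone function is a maximal interval of monotonicity, and its *height* is the length of its image. A *Möbius map* is a non-constant map $(ax+b)/(cx+d)$.

### 2.1 Networks and chains

A $\sigma$ network is a map $t_L\circ\sigma\circ\cdots\circ\sigma\circ t_1$, where the $t_\ell$ are affine and $\sigma$ acts coordinatewise. Its width is the largest hidden dimension. Let $w_\sigma$ be the least width for which $\sigma$ networks are dense in $L^p([0,1]^{d_x},\mathbb R^{d_y})$.

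A *chain* is a $\sigma$ network $\mathbb R\to\mathbb R$ of width one; affine maps count as chains. A continuous function on an interval is *reachable* if it is a uniform limit of chains on each compact subinterval. Locally uniform limits of reachable functions are reachable. So are compositions: approximate the outer function first and use the continuity of its approximant.

Composing $\sigma$ with invertible affine maps on either side does not change the set of chains. We use such *affine changes* freely.

### 2.2 Known results that we use

- **(K1)** For every $\sigma$, $w_\sigma\ge\max\{d_x,d_y\}$ (Cai, 2023, Lemma 1).
- **(K2)** ReLU networks of width $\max\{d_x,d_y,2\}$ are dense in $L^p([0,1]^{d_x},\mathbb R^{d_y})$ (Kim et al., 2024, Theorem 1).
- **(K3)** ReLU networks of width two are dense in $C([0,1],\mathbb R)$ (Hanin and Sellke, 2017, Theorem 1).
- **(K4)** If $\sigma(x)=\max\{x,\alpha x\}$ for a fixed $\alpha\in(0,1)$, every continuous monotone function is reachable (Duan et al., 2022; see also Cai, 2023, Section 3).

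As Kim et al. (2024) observe, if ReLU is reachable, then replacing every ReLU by the same approximating chain transfers width bounds such as (K2) and (K3) to $\sigma$.

## 3 Main results

### 3.1 Minimum width for $L^p$ approximation

**Definition 1.** We call $\sigma$ *piecewise $C^2$* if it is $C^2$ outside a finite set of breakpoints, at which $\sigma'$ has finite one-sided limits. A breakpoint is a *corner* if these limits differ. We call $\sigma$ a *terrace* if, in addition, it is bounded and piecewise affine and one of the two slopes at every corner is zero.

A trapezoidal bump is an example of a non-monotone terrace.

**Theorem 1.** *Let $\sigma$ be non-affine and piecewise $C^2$. For all $d_x,d_y\in\mathbb N$,*
$$
w_\sigma=\begin{cases}\max\{d_x,d_y,2\}&\text{if $\sigma$ is monotone or a terrace,}\\ \max\{d_x,d_y\}&\text{otherwise.}\end{cases}
$$

Thus chains of GELU, SiLU, Mish, HardSwish, $\sin x$, $e^{-x^2}$, $x^2$ or $|x|$ are dense in $L^p([0,1],\mathbb R)$. For a $C^2$ activation function, chains are dense exactly when it is not monotone.

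In the second case of Theorem 1, almost all connections between neurons can be removed.

**Theorem 2.** *Let $\sigma$ be piecewise $C^2$ and neither monotone nor a terrace. Then the maps*
$$
x\mapsto\big(h_1(s),\dots,h_{d_y}(s)\big),\qquad s=g_1(x_1)+\dots+g_{d_x}(x_{d_x}),
$$
*where the $g_i$ are chains of a common depth and so are the $h_j$, are dense in $L^p([0,1]^{d_x},\mathbb R^{d_y})$.*

These maps are networks of width $\max\{d_x,d_y\}$ whose weight matrices are all diagonal, except for one of rank at most one.

### 3.2 Uniform approximation with width one

**Definition 2.** A *passage* of a continuous function $f$ is an interval $[a,b]$, $a<b$, such that $f(x)$ lies strictly between $f(a)$ and $f(b)$ for all $x\in(a,b)$. We call it a passage *over* the interval $f([a,b])$.

**Condition 1.** On some passage of $\sigma$, some value is taken exactly three times, each time at a non-critical point.

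Call a pair $z\ne t$ *admissible* if $\sigma$ is $C^2$ near $z$, $\sigma'(z)\ne0$, and $\sigma(s)\ne\sigma(z)$ for all $s\ne z$ in the closed interval between $z$ and $t$. Define
$$
D(z,t)=\frac{\sigma'(z)}{\sigma(t)-\sigma(z)}-\frac1{t-z}+\frac{\sigma''(z)}{2\sigma'(z)}.
$$
The quantity $(t-z)D(z,t)$ is invariant under affine changes.

**Condition 2.** Some admissible pair satisfies $(t-z)D(z,t)<0$.

Condition 2 says that, between $z$ and $t$, the function $\sigma$ moves farther than the Möbius map that agrees with it to second order at $z$.

**Theorem 3.** *Let $\sigma$ be non-affine and real analytic, with finitely many critical points. The minimum width for density in $C([0,1],\mathbb R)$ is one if Conditions 1 and 2 both hold, and two otherwise. The two conditions are sufficient for every analytic $\sigma$.*

### 3.3 Verifying Conditions 1 and 2

Let $S=\sigma'''/\sigma'-\frac32(\sigma''/\sigma')^2$ be the Schwarzian derivative of $\sigma$. Taylor expansion gives
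$$
D(z,t)=-\tfrac16S(z)(t-z)+o(t-z)\qquad(t\to z).\tag{1}
$$

**Lemma 4.** *Let $\sigma$ be non-affine and analytic.*

*(a) Condition 1 holds if $\sigma$ is non-monotone on some passage and its local extrema there have distinct values.*

*(b) Condition 2 holds if $S>0$ somewhere. It also holds if $|\sigma(t)|\to\infty$ as $|t|\to\infty$ and every value in some open interval has exactly one preimage.*

Lemma 4 and the following examples are verified in Appendix E.

- Chains are uniformly dense for $x+2\sin x$ and for every non-monotone polynomial of odd degree with distinct critical values.
- They are not uniformly dense for GELU, SiLU, Mish, $x^2$, $\sin$ or the Chebyshev polynomial $T_5$. For scalar input and output, these have minimum width one in $L^p$ and two in the uniform norm.
- For $q(x)=x^3-3x$ and $2<\lambda\le5/2$, the function $q(\lambda\tanh x)$ satisfies Condition 1 but not Condition 2. The order of the extrema therefore does not decide universality.

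## 4 Proof of Theorems 1 and 2

A *fold* is a continuous $U:\mathbb R\to\mathbb R$ such that $U(0)=U(1)=0$, $U<0$ on $(0,1)$, $U$ is strictly increasing on $[1,\infty)$, and $U'(0),U'(1)$ exist and are nonzero. The two theorems follow from four lemmas.

**Lemma 5.** *If $\sigma$ is non-affine and piecewise $C^2$, then ReLU is reachable. If $\sigma$ also has no corner, then on $[-1,\infty)$ ReLU is a uniform limit of strictly increasing reachable functions.*

**Lemma 6.** *If $\sigma$ is piecewise $C^2$ and neither monotone nor a terrace, then some fold is reachable.*

**Lemma 7.** *Suppose that ReLU and a fold are reachable. Let $J_1,\dots,J_N$ be disjoint compact intervals, $y_1,\dots,y_N\in[0,1]$ and $\varepsilon>0$. Then some reachable $f:\mathbb R\to[0,1]$ satisfies $|f-y_i|\le\varepsilon$ on $J_i$ for all $i$.*

**Lemma 8.** *If $\sigma$ is monotone or a terrace, then chains are not dense in $L^p([0,1],\mathbb R)$.*

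Lemmas 7 and 5 are proved below, and Lemmas 6 and 8 in Appendices B and C.

*Proof of Theorem 2.* By density and scaling, we may assume that the target $f^*$ is continuous with values in $[0,1]^{d_y}$. We use a grid encoding as in Park et al. (2021).

Let $\gamma\in(0,\frac12)$ and $J_j=[\frac{j-1+\gamma}N,\frac{j-\gamma}N]$ for $j\in[N]$. Lemmas 5–7 give a reachable $g$ that is arbitrarily close to $(j-1)/N$ on each $J_j$. Put $s=\sum_iN^ig(x_i)$. On the cell $\prod_iJ_{\nu_i}$, the value of $s$ is then within $1/4$ of the integer $k_\nu=\sum_iN^{i-1}(\nu_i-1)$, and these integers are distinct.

Pick a point $x_\nu$ in each cell. By Lemma 7 again, there are reachable $h_j:\mathbb R\to[0,1]$ that are within $1/N$ of $f^*(x_\nu)_j$ on $[k_\nu-\frac14,k_\nu+\frac14]$. On the cells, the error tends to zero uniformly as $N\to\infty$. The complement of the cells has measure at most $2d_x\gamma$, and the error there is at most one in each coordinate. So the $L^p$ error is small for large $N$ and small $\gamma$.

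Finally, replace $g$ and the $h_j$ by chains. We equalize depths with the near-identity neurons $x\mapsto(\sigma(z+\eta x)-\sigma(z))/(\eta\sigma'(z))$, where $\sigma'(z)\ne0$ and $\eta$ is small. ∎

*Proof of Theorem 1.* Lemma 5, (K1) and (K2) give $\max\{d_x,d_y\}\le w_\sigma\le\max\{d_x,d_y,2\}$. The bounds differ only when $d_x=d_y=1$. Theorem 2 and Lemma 8 decide that case. ∎

### 4.1 Proof of Lemma 7

Number the intervals from left to right. We treat them one at a time, storing the values already assigned in a small neighborhood of zero, where every later map is almost linear. In each step a fold sends the next interval below the stored values, ReLU collapses it to a point, and a second fold places this point among them.

Let $U$ be a reachable fold, and put $u_0=U'(0)$ and $u_1=U'(1)$. We claim that for each $k\in\{0,\dots,N\}$ there are a number $s\ne0$ and reachable functions $F_\delta:\mathbb R\to\mathbb R$ such that, as $\delta\downarrow0$:

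- $F_\delta/\delta\to sy_i$ uniformly on $J_i$ for each $i\le k$;
- on $\bigcup_{i>k}J_i$, the functions $F_\delta$ converge uniformly to a positive, strictly increasing function $G$.

For $k=0$, a translation works. Suppose that the claim holds for some $k<N$. Choose $\lambda>0$ such that $\lambda G<1$ on $J_{k+1}$ and $\lambda G>1$ on all later intervals. By compactness, there is $c>0$ with $U(\lambda G)<-c$ on $J_{k+1}$. Put
$$
\tilde s=\frac{u_0u_1\lambda s}{c},\qquad \tau=\frac{\tilde s\,y_{k+1}}{u_0},
$$
and define the reachable functions
$$
H_\delta=\max\{U(\lambda F_\delta)/c,\,-1\},\qquad \tilde F_\delta=U\big(1+(1-\tau\delta)H_\delta\big).
$$

On $J_i$ with $i\le k$, we have $H_\delta/\delta\to u_0\lambda sy_i/c$, and hence $\tilde F_\delta/\delta\to\tilde sy_i$. On $J_{k+1}$, we have $H_\delta=-1$ for small $\delta$, and hence $\tilde F_\delta/\delta=U(\tau\delta)/\delta\to\tilde sy_{k+1}$. On the later intervals, $\tilde F_\delta$ converges to $U(1+U(\lambda G)/c)$, which is positive and strictly increasing. All these limits are uniform, so the claim holds for $k+1$.

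For $k=N$ and small $\delta$, take $f=\min\{1,\max\{0,F_\delta/(s\delta)\}\}$. ∎

The construction uses $2N$ folds and $N+2$ copies of ReLU. For GELU, SiLU, Mish and HardSwish, an affine change of $\sigma$ is already a fold, and $\sigma(Mx)/M\to\mathrm{ReLU}(x)$ as $M\to\infty$. For these activation functions, $3N+2$ neurons therefore approximate any step function with $N$ pieces to arbitrary accuracy in $L^p([0,1])$.

### 4.2 Proof of Lemma 5

We use two lemmas, both proved in Appendix A.

**Lemma 9.** *If $\sigma$ is $C^2$ near a point where $\sigma'\sigma''\ne0$, then every Möbius map is reachable on every interval avoiding its pole.*

**Lemma 10.** *Let $V:[0,\infty)\to[0,\infty)$ be continuous with $V(x)-x\to b$ as $x\to\infty$, and put $V_n(x)=V^n(nx)/n$.*

*(a) If $b=-1$, then $V_n(x)\to\mathrm{ReLU}(x-1)$ uniformly.*

*(b) If $b=1$ and $\eta>0$, then for large $n$ we have $V_n(x)\le x+1+\eta$ for all $x\ge0$, and $V_n(x)\ge x+1-\eta$ for all $x\ge\eta$.*

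Replacing $V(x)$ by $V(|b|x)/|b|$ normalizes any nonzero $b$ to $\pm1$. It therefore suffices to find a reachable $V:[0,\infty)\to[0,\infty)$ with $b<0$, which is strictly increasing when $\sigma$ has no corner.

Suppose that $\sigma$ has a corner at $c$. Then $(\sigma(c+hx)-\sigma(c))/h$ converges locally uniformly as $h\downarrow0$. After affine changes, the limit is
$$
\ell_\alpha(x)=\max\{x,\alpha x\},\qquad -1\le\alpha<1.
$$
We take $V(x)=\ell_\alpha(x-1)+\max\{\alpha,0\}$.

Now suppose that $\sigma$ has no corner, so that it is $C^1$. Lemma 9 applies, since otherwise $(\sigma')^2$ would be constant and $\sigma$ affine. For an admissible pair $z<t$, define
$$
V(x)=\frac{\sigma'(z)}{\sigma\big(z+\frac1{x+1/(t-z)}\big)-\sigma(z)}-\frac{\sigma'(z)}{\sigma(t)-\sigma(z)},\qquad x\ge0.\tag{2}
$$
This is $\sigma$ composed with two Möbius maps, so it is reachable. Expanding $\sigma$ to second order at $z$ gives
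$$
V(0)=0,\qquad V(x)-x\to-D(z,t)\quad(x\to\infty).\tag{3}
$$
If $\sigma$ is strictly monotone on $[z,t]$, then $V$ is strictly increasing. It remains to find such a pair with $D(z,t)>0$.

If $\sigma'$ has no zero, reflect the argument if necessary so that $\sigma''(z)/\sigma'(z)>0$ for some $z$. Then $D(z,t)\ge\frac{\sigma''(z)}{2\sigma'(z)}-\frac1{t-z}>0$ for large $t$.

Otherwise, after affine changes, there are $t$ and $r>0$ such that $\sigma'(t)=0$ and $\sigma$ is $C^2$ with $\sigma'>0$ on $[t-r,t)$. On this interval put
$$
H(z)=\sigma(t)-\sigma(z),\qquad \phi(z)=\frac{(t-z)\sqrt{\sigma'(z)}}{H(z)}.
$$
Then $(\log\phi)'(z)=D(z,t)$. If this were never positive, $\phi$ would be bounded, and so $(1/H)'=\phi^2/(t-z)^2\le C/(t-z)^2$. Integration would give $1/H(z)=O(1/(t-z))$ as $z\uparrow t$, contradicting $\sigma'(t)=0$. ∎

## 5 Proof of Theorem 3

Width two always suffices, by Lemma 5 and (K3). The theorem thus follows from the next four lemmas.

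**Lemma 11.** *If $\sigma$ is analytic and satisfies Condition 2, then every continuous monotone function is reachable.*

**Lemma 12.** *Suppose that $\sigma$ is analytic and satisfies Condition 1, and that every continuous monotone function is reachable. Then every continuous function is reachable.*

**Lemma 13.** *If $\sigma$ is $C^1$ with finitely many critical values and every continuous function is reachable, then Condition 1 holds.*

**Lemma 14.** *If $\sigma$ is as in Theorem 3 and Condition 2 fails, then $x^3$ is not reachable.*

We use two elementary facts about passages.

- **(P1)** An interval $P$ is a passage of $g\circ f$ if and only if $P$ is a passage of $f$ and $f(P)$ is a passage of $g$. For the forward direction, note that $f$ takes each of its two endpoint values only once on $P$, and apply the intermediate value theorem.
- **(P2)** A passage over $B$ contains a finite, odd number of passages over any compact interval $B'\subset B$. Finiteness follows from uniform continuity. The directions alternate, and the first and last agree with that of the given passage.

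Let $Z:[0,5]\to[0,3]$ be the piecewise affine function with values $0,1,2,1,2,3$ at $0,1,\dots,5$.

### 5.1 Proof of Lemma 11

Condition 2 implies that $\sigma$ is non-affine. After a reflection, there is an admissible pair $z<t$ with $D(z,t)<0$. By (3), the function $V$ in (2) has a largest fixed point. Translating this point to zero and rescaling, we obtain a reachable $V$ on $[0,\infty)$ with $V(0)=0$, $V(x)>x$ for $x>0$, and $V(x)-x\to1$.

We prove the following by induction on $n$. Given $x_0<\dots<x_n$, $y_0<\dots<y_n$ and $\varepsilon>0$, there is a reachable $f$ on $[x_0,x_n]$ with $f(x_0)=y_0$, with $f>y_0$ elsewhere, and with
$$
f([x_{i-1},x_i])\subset(y_{i-1}-\varepsilon,\;y_i+\varepsilon)\qquad(i\in[n]).\tag{4}
$$
Applying this to the values of a strictly increasing function on a fine grid, and then taking limits and changing signs, proves the lemma.

For $n=1$, an affine map works. For $n>1$, let $f$ be the function for the points with indices $1,\dots,n$. By Lemma 5 and an affine normalization, there is a reachable increasing homeomorphism $C:[x_0,x_n]\to[x_1,x_n]$ arbitrarily close to $\max\{x,x_1\}$. If it is close enough, then $h=f\circ C$ satisfies (4) for $i\ge2$, and $h<y_1+\varepsilon$ on $[x_0,x_1]$. Moreover, $h(x_0)=y_1$ and $h>y_1$ elsewhere.

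Put $\Delta=y_1-y_0$ and $W(y)=y_0+\Delta V_m((y-y_1)/\Delta)$ for $y\ge y_1$. Then $W(y_1)=y_0$ and $W>y_0$ elsewhere. By Lemma 10(b), for large $m$ we have $W(y)\le y+\Delta\eta$ for all $y\ge y_1$, and $W(y)\ge y-\Delta\eta$ for $y\ge y_1+\Delta\eta$. Since $\min_{[x_1,x_n]}h>y_1$, the function $W\circ h$ has all the required properties when $\eta$ is small. ∎

### 5.2 Proof of Lemma 12

**Reaching $Z$.** Let $[a,b]$ be the passage and $y$ the value in Condition 1. We may assume $\sigma(a)<\sigma(b)$. For small $\eta$, the preimages in $[a,b]$ of the three bands
$$
[\sigma(a),\sigma(a)+\eta],\qquad[y-\eta,y+\eta],\qquad[\sigma(b)-\eta,\sigma(b)]
$$
consist of one, three and one intervals, each mapped homeomorphically onto its band.

Let $\psi$ be the continuous nondecreasing function that maps the bands affinely onto $[0,1]$, $[1,2]$ and $[2,3]$. Then $\psi\circ\sigma$ is constant between consecutive intervals among these five, so $\psi\circ\sigma=Z\circ m$ for a continuous nondecreasing surjection $m:[a,b]\to[0,5]$. Choose increasing homeomorphisms $m_k:[a,b]\to[0,5]$ converging uniformly to $m$. The reachable functions $\psi\circ\sigma\circ m_k^{-1}$ converge uniformly to $Z$.

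**Reaching every function.** A continuous function on $[0,1]$ can be approximated by the restriction of a piecewise affine $f$ on $[-1,2]$ that has nonzero slopes, has distinct values at its local extrema, and has $[-1,2]$ as a passage. We show by induction on the number of laps that every such $f$ is reachable. With one lap, $f$ is monotone.

Otherwise, let $[u,v]$ be a lap of least height. The first and last laps are higher than their neighbors, so $[u,v]$ has two neighbors. Both are strictly higher, because the extreme values are distinct. Hence there are $u'<u$ and $v'>v$ in the interiors of these neighbors with $f(u')=f(v)$ and $f(v')=f(u)$.

Let $g$ be the continuous function that equals $f$ outside $(u',v')$ and is affine on $[u',v']$. Let $h$ be the identity outside $(u',v')$ and $(g|_{[u',v']})^{-1}\circ f$ on $[u',v']$. Then $f=g\circ h$.

The function $g$ is of the same type as $f$ and has two fewer laps, so it is reachable. The function $h$ rises from $-1$ to $v'$, falls to $u'$ and rises to $2$. It is therefore $Z$ composed with a homeomorphism on each side, and so it is reachable too. ∎

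### 5.3 Proof of Lemma 13

Let $K$ exceed the number of critical values of $\sigma$. Fix disjoint compact intervals $B_1,\dots,B_K$ in $B_0=[\frac54,\frac74]$. Take a chain $f=f_L\circ\dots\circ f_1$ very close to $Z$, where each $f_k$ is either $\sigma$ or affine. It has a passage $P_0$ over $[\frac12,\frac52]$, with endpoints near $\frac12$ and $\frac92$.

For each $B_j=[u,v]$, $0\le j\le K$, the solutions of $f=u$ and $f=v$ in $P_0$ form six nonempty clusters near the corresponding solutions for $Z$, in the order $u,v,v,u,u,v$. Thus $P_0$ contains exactly three passages over $B_j$.

Put $P_k=f_k\circ\dots\circ f_1(P_0)$ and $g_k=f_L\circ\dots\circ f_{k+1}$. Let $n_k(B)$ count the passages of $g_k$ over $B$ in $P_k$. By (P1) and (P2), the numbers $n_k(B_j)$ are odd and nonincreasing in $k$, with $n_0(B_j)=3$ and $n_L(B_j)=1$.

Choose $k$ with $n_{k-1}(B_0)=3$ and $n_k(B_0)=1$, and let $Q_0\subset P_k$ be the unique passage of $g_k$ over $B_0$. Then $f_k$ has three passages over $Q_0$ in $P_{k-1}$. In particular, $f_k=\sigma$.

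For $j\in[K]$, choose a passage $Q_j\subset Q_0$ of $g_k$ over $B_j$. The number of passages of $\sigma$ over $Q_j$ in $P_{k-1}$ is at least three by (P2), and at most $n_{k-1}(B_j)\le3$ by (P1). The intervals $Q_1,\dots,Q_K$ are disjoint, so one of them contains no critical value. Each preimage of its midpoint in $P_{k-1}$ lies in a monotone passage over it. This midpoint therefore has exactly three preimages in the passage $P_{k-1}$, all non-critical. ∎

### 5.4 Proof of Lemma 14

We identify the interior of an interval $[a,b]$ with $\mathbb R$ through the *hyperbolic coordinate* $\log\frac{x-a}{b-x}$. In these coordinates, suitably oriented, the restriction of a function to a passage becomes a continuous map $F:\mathbb R\to\mathbb R$ with $F(\pm\infty)=\pm\infty$. Call $x$ *simple* if it is the only preimage of $F(x)$.

We say that $F$, or the passage, is *$\kappa$-rigid* if the following hold.

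- **(R1)** For each simple $x$, the map $F$ takes the value $F(x)+\kappa$ on $[x,x+\kappa]$ and the value $F(x)-\kappa$ on $[x-\kappa,x]$.
- **(R2)** For each value $y$ with several preimages, there are $x<x'$ with $F(x)-F(x')=\kappa$ and $y\in\{F(x),F(x')\}$.

Reversing both orientations preserves these properties. The next lemma is proved in Appendix D.

**Lemma 15.** *Under the assumptions of Lemma 14, there is $\kappa>0$ such that every passage of $\sigma$ is $\kappa$-rigid.*

We check that if $F$ and $G$ are $\kappa$-rigid, then so is $G\circ F$. If $x$ is simple for $G\circ F$, then $x$ is simple for $F$ and, since $F$ is onto, $F(x)$ is simple for $G$. Property (R1) now follows from the intermediate value theorem.

For (R2), let $y$ have several preimages under $G\circ F$. If it has several under $G$, take the two points given by (R2) for $G$. Their smallest preimages under $F$ lie in the same order, and they are the required points.

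Otherwise $y=G(w)$, where $w$ is simple for $G$ and has several preimages under $F$. Take $x<x'$ from (R2) for $F$, say with $F(x)=w+\kappa$ and $F(x')=w$; the other case is symmetric. By (R1), $G(w')=y+\kappa$ for some $w'\in(w,w+\kappa]$. The map $F$ takes the value $w'$ at some $\xi\in[x,x')$, and $\xi<x'$ are the required points.

Affine maps preserve hyperbolic distance. By (P1), every passage of every chain is therefore $\kappa$-rigid.

Suppose that chains $f_n$ converge uniformly to $x^3$ on $[-2,2]$. For large $n$, choose a passage $P_n\subset[-2,2]$ of $f_n$ over $[-1,1]$. Its endpoints tend to $\pm1$. Put $r=\tanh(\kappa/2)$, the point of $[-1,1]$ with hyperbolic coordinate $\kappa$.

If $0$ had several preimages in $P_n$, then by (R2) the function $f_n$ would drop by $r$ somewhere. This is impossible for large $n$. So $0$ has a single preimage, which tends to $0$. By (R1), there are $\xi_n\in P_n$ with $f_n(\xi_n)=r$ and $\limsup\xi_n\le r$. But $\xi_n\to r^{1/3}>r$, a contradiction. ∎

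## 6 Conclusion

We have determined the $L^p$ minimum width for all non-affine piecewise $C^2$ activation functions. The term $2$ in $\max\{d_x,d_y,2\}$ is needed exactly for monotone functions and terraces. For uniform approximation by analytic activation functions with finitely many critical points, Conditions 1 and 2 decide whether one neuron per layer is enough.

These results concern expressive power only, and our constructions use large, finely tuned weights. We do not classify rougher activation functions in $L^p$. In the uniform norm, we do not give a necessary and sufficient condition when there are infinitely many critical points.

## References

- E. Arkin, M. Bender, E. Demaine, M. Demaine, J. Mitchell, S. Sethia and S. Skiena. When can you fold a map? *Computational Geometry* 29, 2004.
- Y. Cai. Achieve the minimum width of neural networks for universal approximation. *ICLR*, 2023.
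- W. de Melo and S. van Strien. *One-Dimensional Dynamics*. Springer, 1993.
- Y. Duan, L. Li, G. Ji and Y. Cai. Vanilla feedforward neural networks as a discretization of dynamical systems. arXiv, 2022.
- B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
- G. Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. *NeurIPS*, 2025.
- P. Kidger and T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.
- N. Kim, C. Min and S. Park. Minimum width for universal approximation using ReLU networks on compact domain. *ICLR*, 2024.
- M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
- Z. Lu, H. Pu, F. Wang, Z. Hu and L. Wang. The expressive power of neural networks: a view from the width. *NeurIPS*, 2017.
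- J. Milnor. *Dynamics in One Complex Variable*, 3rd edition. Princeton University Press, 2006.
- S. Park, C. Yun, J. Lee and J. Shin. Minimum width for universal approximation. *ICLR*, 2021.
- J. Ren and L.-H. Lim. Low-dimensional topology of deep neural networks. arXiv:2606.31856, 2026.
- J. Shin, N. Kim, G. Hwang and S. Park. Minimum width for universal approximation using squashable activation functions. *ICML*, 2025.

## Appendix A. Proofs of Lemmas 9 and 10

*Proof of Lemma 9.* Let $z$ be the given point and $c=\sigma''(z)/(2\sigma'(z))$. With $h=-1/(cn)$, consider the chain
$$
g_n(x)=\frac{\sigma(z+hx)-\sigma(z)}{h\sigma'(z)}=x-\frac{x^2}n+o(1/n),
$$
where the remainder is uniform on compact sets. Compare its iterates with the solution $x/(1+tx)$ of $\dot x=-x^2$ at the times $t=k/n$, $k\le n$. On a compact set of initial points in $(-1,\infty)$, the errors satisfy $e_{k+1}\le(1+C/n)e_k+o(1/n)$. Hence $g_n^n(x)\to x/(1+x)$ locally uniformly on $(-1,\infty)$. Affine changes give every non-affine Möbius map on either side of its pole. ∎

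*Proof of Lemma 10.* Fix $\theta\in(0,1)$. Choose $R>0$ with $|V(x)-x-b|\le\theta$ for $x\ge R$, and put $B=R+\max_{[0,R]}V$.

If $b=-1$, then
$$
\max\{0,\;x-n(1+\theta)-R\}\le V^n(x)\le\max\{B,\;x-n(1-\theta)\}.
$$
The upper bound follows by induction. The lower bound holds because the first $n$ iterates stay in $[R,\infty)$ whenever $x-n(1+\theta)\ge R$.

If $b=1$, induction gives $V^n(x)\le\max\{x,B\}+n(1+\theta)$ for all $x$, and $V^n(x)\ge x+n(1-\theta)$ for $x\ge R$.

In both cases, substitute $nx$ for $x$, divide by $n$, and take first $\theta$ small and then $n$ large. ∎

## Appendix B. Proof of Lemma 6

First suppose that Möbius maps are reachable. Since $\sigma$ is not monotone, after a change of sign there are $a<c<b$ with $\sigma(c)<\min\{\sigma(a),\sigma(b)\}$. By Sard's theorem, we can choose $y$ strictly between these two numbers that is not the image of a breakpoint or a critical point.

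Let $(z,z')$ be the component of $\{\sigma<y\}$ containing $c$. Then $\sigma'(z)<0<\sigma'(z')$, and $\sigma$ is strictly increasing on some interval $[z',z'+\eta]$. Let $M$ be the Möbius map sending $0,1,\infty$ to $z,z',z'+\eta$. It is increasing on $[-r,\infty)$ for small $r>0$. Then
$$
U(x)=\sigma\big(M(\max\{x,-r\})\big)-y
$$
is a fold, and it is reachable by Lemma 5.

By Lemma 9, this settles every $\sigma$ that is not piecewise affine. Now let $\sigma$ be piecewise affine, and recall the reachable function $\ell_\alpha$ attached to a corner in Section 4.2. If some corner has $\alpha<0$, an affine change of $\ell_\alpha$ is a fold. If some corner has $\alpha>0$, Möbius maps are reachable by (K4).

In the remaining case every corner has a flat side, so $\sigma$ is unbounded because it is not a terrace. As $\sigma$ is not monotone, after affine changes there are $r>0$ and $\beta\ne0$ with
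$$
\sigma(x)=\begin{cases}\beta(x+1)&-1-r\le x\le-1,\\0&-1\le x\le0,\\x&x\ge0.\end{cases}
$$
If $\beta<0$, subtracting a small positive constant and changing the argument affinely gives a fold.

If $\beta>0$, the function $T(x)=\sigma(\max\{x,-1-r\})$ is reachable and nondecreasing. Let $x_1<\dots<x_N$ and $y_1<\dots<y_N$. For each $k\in[N]$ we construct $s>0$ and nondecreasing reachable functions $F_\delta$ such that:

- $F_\delta(x_i)=s\delta(y_i-y_k)$ for $i\le k$ and all small $\delta>0$;
- $F_\delta(x_i)\to G_i$ for $i>k$, where $0<G_{k+1}<\dots<G_N$.

For $k=1$, take $x-x_1$. For the inductive step, choose $\lambda>0$ with $\lambda G_{k+1}<1$ and $\lambda G_i>1$ for $i>k+1$. Then
$$
T\big(-1+\lambda(F_\delta-s\delta(y_{k+1}-y_k))\big)
$$
has both properties for $k+1$, with $\beta\lambda s$ in place of $s$.

For $k=N$, the function $y_N+F_\delta/(s\delta)$ is a nondecreasing interpolant of the data. Taking fine grids shows that all continuous monotone functions are reachable. These include the Möbius maps, so the first case applies. ∎

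## Appendix C. Proof of Lemma 8

If $\sigma$ is monotone, then every chain is monotone, and such functions are not dense.

Let $\sigma$ be a non-monotone terrace. Let $\ell<\infty$ be the total length of its sloped pieces, $m$ the number of its flat pieces, and $q>0$ the least length of a bounded flat piece. A compact interval $I$ that meets two sloped pieces contains a bounded flat piece. Hence flat pieces occupy at least the fraction $q/(q+\ell)$ of $I$, and a single one occupies at least the fraction $c=q/(m(q+\ell))$.

Call a continuous function on $[0,1]$ a *ramp* if, for some $u\le v$, it is constant on $[0,u]$, affine on $[u,v]$ and constant on $[v,1]$. The input of the first neuron of a chain is a ramp. If the input of a neuron is a ramp whose range meets at most one sloped piece, then its output is again a ramp.

So either the chain is a ramp, or some neuron receives a ramp whose range meets two sloped pieces. In the second case the chain is constant on each of $[0,u]$ and $[v,1]$, and on some interval of length at least $c(v-u)$. In both cases it is affine on an interval of length at least $c/3$. Its $L^p$ distance from $x^2$ is therefore bounded below by a positive constant. ∎

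## Appendix D. Proof of Lemma 15

By assumption,
$$
(t-z)D(z,t)\ge0\quad\text{for every admissible pair.}\tag{5}
$$
By (1), $S\le0$ at all non-critical points. The zeros of $S$ have finite order, since otherwise $\sigma$ would be a Möbius map without a real pole, hence affine. Direct differentiation gives
$$
\partial_zD(z,t)=D(z,t)^2+\frac{2D(z,t)}{t-z}+\frac{S(z)}2.\tag{6}
$$

If $\sigma$ were unbounded both above and below, it would tend to opposite infinities at $\pm\infty$, and all large values would have a single preimage. Lemma 4(b) excludes this. So $\sigma$ has a finite upper or lower bound $\omega$. For every passage $P$, the hyperbolic length element of $\sigma(P)$ is consequently at least
$$
dy/|y-\omega|.\tag{7}
$$

Let $X$ be the finite set of all preimages of critical values. Fix $r>0$ such that, for each non-critical $z\in X$, the interval $[z-2r,z+2r]$ contains no other point of $X$ and $r^2|S|\le1$ on it. All constants below depend only on $\sigma$. Let $P=[a,b]$ be a passage. By symmetry we may assume $\sigma(a)<\sigma(b)$.

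**Property (R2).** The values with several preimages in $P$ are exactly those in the images of the decreasing laps in $P$. Each such image is a closed interval between two distinct critical values, lying in the interior of $\sigma(P)$. By (7), its hyperbolic length is bounded below by a positive constant. Property (R2) holds whenever $2\kappa$ is at most this constant.

**Expansion at simple points.** For $x\in(a,b)$, put
$$
E(x)=\sigma'(x)\Big(\frac1{\sigma(b)-\sigma(x)}+\frac1{\sigma(x)-\sigma(a)}\Big)-\Big(\frac1{b-x}+\frac1{x-a}\Big).
$$
The derivative of $\sigma$ in hyperbolic coordinates is at least one exactly where $E\ge0$. At non-critical points, $E(x)=D(x,b)-D(x,a)$.

If $x$ is simple and non-critical, then $(x,a)$ and $(x,b)$ are admissible, so $E(x)\ge0$ by (5). By continuity, $E\ge0$, and hence $\sigma'>0$, on the closure in $(a,b)$ of the set of simple points. By the description above of the values with several preimages, the simple points form finitely many open intervals with endpoints in $X\cup\{a,b\}$.

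We prove the right-hand half of (R1); the other half is symmetric. Let $x_0$ be simple, and let $z$ be the right endpoint of its interval of simple points. If $z=b$, then $E\ge0$ on $[x_0,b)$ and we are done.

Otherwise, it suffices to find $z^+\in(z,b)$ such that $E\ge0$ on $[z,z^+]$ and $\sigma([z,z^+])$ has hyperbolic length at least $\kappa$. Indeed, $\sigma$ then expands hyperbolic length on $[x_0,z^+]$ and gains at least $\kappa$ there. So it gains $\kappa$ within distance $\kappa$ of $x_0$.

**Expansion beyond $z$.** The point $z\in X$ is non-critical and not simple, while the points just to its left are simple. The other preimages of $\sigma(z)$ in $P$ therefore lie to its right, and so $b>z+2r$. Put $\ell=\min\{r,(z-a)/2\}$. All points of $[z-\ell,z)$ are simple. By (5) and continuity,
$$
D(z,b)\ge0,\qquad D(z-\ell,a)\le0.
$$

By (6), the derivative of $(b-x)^2D(x,b)$ is at least $-(b-x)^2|S(x)|/2$. For $x\in[z,z+\ell]$ we have $b-z\le2(b-x)$, and hence
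$$
D(x,b)\ge-2\int_z^x|S|.\tag{8}
$$

Again by (6), the function $d(x)=-D(x,a)$ satisfies
$$
d'=\frac{|S|}2-d^2-\frac{2d}{x-a}\qquad\text{on }[z-\ell,z+\ell].
$$
Compare it with $d_0(x)=\frac12\int_{z-\ell}^xe^{-3(x-s)/\ell}|S(s)|\,ds$. On this interval $0\le d_0\le1/\ell$ and $x-a\ge\ell$, so
$$
d_0'=\frac{|S|}2-\frac{3d_0}\ell\le\frac{|S|}2-d_0^2-\frac{2d_0}{x-a}.
$$
Since $d(z-\ell)\ge0=d_0(z-\ell)$, the comparison principle gives $d\ge d_0$. Thus, for $x\in[z,z+\ell]$,
$$
-D(x,a)\ge\frac{e^{-6}}2\int_{z-\ell}^z|S|.\tag{9}
$$

Let $m\ge0$ be the order of vanishing of $S$ at $z$. For $x\le z+\theta\ell$, the right side of (8) is at least $-C(\theta\ell)^{m+1}$. The right side of (9) is at least $c\ell^{m+1}$ with $c>0$. Since $X$ is finite, there is a constant $\theta\in(0,1]$ such that $E\ge0$ on $[z,z^+]$, where $z^+=z+\theta\ell$.

It remains to bound the hyperbolic length of $\sigma([z,z^+])$ from below. If $\ell=r$, this is one of finitely many fixed intervals, and (7) gives a constant bound. If $\ell=(z-a)/2$, then $[a,z^+]\subset[z-2r,z+2r]$, where $\sigma'$ lies between two positive constants. The length is then at least
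$$
\log\frac{\sigma(z^+)-\sigma(a)}{\sigma(z)-\sigma(a)}\ge\log(1+c'\theta)
$$
for a constant $c'>0$. Any sufficiently small $\kappa$ therefore works for all passages. ∎

## Appendix E. Proof of Lemma 4 and the examples

*Proof of Lemma 4.* (a) Choose a lap $[u,v]$ of least height in the passage, and points $u',v'$ as in Section 5.2. For small $\eta>0$, the interval $[u'-\eta,v'+\eta]$ is a passage with three laps. Any non-critical value between $\sigma(u)$ and $\sigma(v)$ is taken exactly three times on it.

(b) The first statement follows from (1). For the second, analyticity lets us choose a point $z$ with $\sigma'(z)\sigma''(z)\ne0$ that is the only preimage of $\sigma(z)$. Every pair $(z,t)$ with $t\ne z$ is then admissible, and $D(z,t)\to\sigma''(z)/(2\sigma'(z))\ne0$ as $t\to\pm\infty$. One of the two directions gives $(t-z)D(z,t)<0$. ∎

*Positive examples.* For a polynomial of odd degree, $[-R,R]$ is a passage when $R$ is large, and large values have a single preimage. For $x+2\sin x$, the interval $[0,2\pi]$ is a passage with three laps, and values in $(-2,2)$ have a single preimage. Lemma 4 applies in both cases.

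*Negative examples.* GELU, SiLU, Mish and $x^2$ each have one critical point, so they take no value three times. The sine is monotone on each of its passages. A passage of $T_5$ either is monotone or contains $[-1,1]$, so each non-critical value attained on it is taken once or five times. All these functions have finitely many critical values, so Lemma 13 applies.

*The function $q(\lambda\tanh x)$.* Condition 1 holds because $[-\mu,\mu]$ is a passage of $q$ with three laps whenever $2<\mu<\lambda$.

To see that Condition 2 fails, write $D_f$ for the function $D$ formed from $f$. Direct computation gives
$$
D_{q\circ f}(z,t)=D_f(z,t)+f'(z)D_q(f(z),f(t)).
$$
For $f=\lambda\tanh$ we have $D_f(z,t)=\coth(t-z)-1/(t-z)$, which has the sign of $t-z$. It thus suffices to verify (5) for $q$ on $[-\frac52,\frac52]$.

For an admissible pair of $q$, the quantity $(t-z)D_q(z,t)$ is a positive multiple of $z^2+zt+1$. This is nonnegative when $|t|\le2$. When $2<t\le\frac52$, it can be negative only for $-2<z<0$. But then $q$ takes the value $q(z)$ again in $[1,2]$, so the pair is not admissible. The case $t<-2$ is symmetric.
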